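# A short proof of the finite-dimensional criterion for distinguishability of two bounded sets of hypotheses

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G10; Secondary 62G20.

*Key words and phrases.* Distinguishability, signal detection, hypotheses about a density, likelihood ratio, finite-dimensional projection.

**Abstract.** Two bounded subsets of $L_2$ are to be tested against each other, either as sets of signals in Gaussian white noise or as sets of densities of an i.i.d. sample. We give a short, self-contained proof of Ermakov's criterion: the sets are distinguishable if and only if their projections on some finite-dimensional subspace lie at a positive distance. The proof approximates a test by a finite linear combination of likelihood ratios. It covers both models and uses neither weak topologies nor compactness. Ermakov's 1996 statement asks only that the projections be disjoint. We show that this literal condition is necessary but not sufficient, even for closed bounded sets.

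## 1. General setting and main result

Before asking how well two nonparametric hypotheses can be tested, one has to know whether they can be tested at all. General answers were given by Kraft (1955) and by Le Cam and Schwartz (1960); see Larsson, Ramdas and Ruf (2026) for the undominated case. These answers are phrased in terms of the laws of the whole observation. In $L_2$ models one wants a condition on the parameter sets themselves. Such a condition must go beyond separation in norm, as Burnashev (1979) showed for signals and Ingster (1993) for densities.

Ermakov (1996, Theorem 1.1; journal version 2000) found a criterion for closed bounded sets in terms of finite-dimensional projections. His proof passes through three lemmas, a case analysis, a diagonal extraction and second moment estimates for Bayes mixtures, which are done separately for the two models. He later recast the criterion as disjointness of the weak closures of the two sets (Ermakov 2017, Theorems 4.1 and 5.3; Ermakov 2023, Theorem 2.2). That treatment rests on the Le Cam–Schwartz theorem, on Gänssler's (1971) results on compactness for setwise convergence and, for signals, on results on weak convergence of Gaussian measures.

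The purpose of this note is to replace these arguments by one orthogonal projection and the Cauchy–Schwarz inequality. In both models the inner product of two likelihood ratios is a continuous function of the inner product of the two parameters. Approximating a test by finitely many likelihood ratios therefore produces the required subspace directly.

The ingredients have a history. The formulas for the inner products underlie the second moment calculations of Ermakov (1996). Projecting a statistic on the span of the likelihood ratios is a classical device of unbiased estimation (Barankin 1949; Parzen 1967; Duttweiler and Kailath 1973). Approximation of tests by simple functions appears in Le Cam (1973) and Ermakov (2017, Proposition 2.1). Janssen (2000) showed that the power function of a test is nearly flat on balls of alternatives outside a finite-dimensional subspace. The contribution here is the short derivation of the criterion from the projection device.

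We now describe the two models. Let $\nu$ be a probability measure on a measurable space $\Omega$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $L_2(\nu)$.

In *signal detection*, $\nu$ is Lebesgue measure on $\Omega=(0,1)$, and the observation is the process
$$dY(t)=S(t)\,dt+\epsilon\,dw(t),\qquad \epsilon>0,$$
where $w$ is a standard Wiener process. In *testing hypotheses about a density*, $\nu$ is arbitrary, and the observations $X_1,\dots,X_n$ are independent with density $S$ with respect to $\nu$. In either model $P_S$ is the law of the data and $E_S$ is the corresponding expectation.

The hypothesis is $S\in\Theta_1$ and the alternative is $S\in\Theta_2$, where $\Theta_1,\Theta_2\subset L_2(\nu)$ are nonempty. In the second model they consist of probability densities. A test $K$ is a measurable function of the data with values in $[0,1]$. Its error probabilities are
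$$\alpha(K)=\sup_{S\in\Theta_1}E_SK,\qquad \beta(K)=\sup_{S\in\Theta_2}E_S(1-K).$$
The two sets are *distinguishable* if there are tests $K_\epsilon$ with
$$\limsup_{\epsilon\to0}\,\bigl(\alpha(K_\epsilon)+\beta(K_\epsilon)\bigr)<1 .$$
For densities, the limit $\epsilon\to0$ is replaced by $n\to\infty$.

Put $\Theta=\Theta_1\cup\Theta_2$ and $R=\sup_{S\in\Theta}\|S\|$. For a finite-dimensional subspace $H\subset L_2(\nu)$, let $\Pi_H$ be the orthogonal projection on $H$, and let
$$\rho_H=\inf\{\|\Pi_HS-\Pi_HT\|:\ S\in\Theta_1,\ T\in\Theta_2\}.$$
For bounded sets, $\rho_H>0$ means exactly that $\Pi_H\Theta_1$ and $\Pi_H\Theta_2$ have disjoint closures.

**Theorem 1.1.** *Let $\Theta_1$ and $\Theta_2$ be bounded in $L_2(\nu)$. In each of the two models, they are distinguishable if and only if $\rho_H>0$ for some finite-dimensional subspace $H\subset L_2(\nu)$. More precisely:*

*(i) If $\alpha(K)+\beta(K)<1$ for one test $K$ at one value of $\epsilon$ (respectively $n$), then $\rho_H>0$ for a subspace $H$ spanned by finitely many elements of $\Theta$.*

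*(ii) If $\rho_H>0$ for a finite-dimensional $H$, then there are tests whose sum of error probabilities is $O(\epsilon^2)$ (respectively $O(1/n)$).*

**Remark 1.2 (the 1996 wording).** Ermakov (1996) assumes that the sets are closed and bounded, and writes the condition as $\Pi_H\Theta_1\cap\Pi_H\Theta_2=\emptyset$. Part (i) proves the necessity of this condition, in a stronger form and without closedness. Part (ii) proves its sufficiency whenever the two projections are closed. This holds for weakly closed bounded sets, and in particular for compact sets and for closed bounded convex sets.

Without such a proviso, *the literal sufficiency statement is false*. On $(0,1)$ with Lebesgue measure, take
$$\Theta_1=\{1\},\qquad \Theta_2=\{S_k:k\ge1\},\qquad S_k(t)=1+\sin 2\pi kt .$$
This pair, which is Example 2.1 of Ermakov (2017), is admissible in both models. The sets are bounded, and they are closed because $\|S_k-S_l\|=1$ for $k\ne l$. For $h(t)=t$ we have $(S_k-1,h)=-1/(2\pi k)\neq0$, so the projections on the line spanned by $h$ are disjoint. However, Bessel's inequality gives $(S_k-1,e)\to0$ for every $e\in L_2$. Hence $\rho_H=0$ for every finite-dimensional $H$, and by (i) every test has $\alpha+\beta\ge1$.

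Thus "disjoint" has to be read as "at a positive distance". Since Theorem 1.1 is an equivalence, this correction cannot be avoided.

**Remark 1.3 (the later wording).** The condition of Theorem 1.1 agrees with that of Ermakov (2017), so the correct criterion is his. To see this, let $W_1,W_2$ be the weak closures of the bounded sets $\Theta_1,\Theta_2$. They are weakly compact, so $\Pi_HW_i$ is the closure of $\Pi_H\Theta_i$. Hence $\rho_H>0$ implies $W_1\cap W_2=\emptyset$. Conversely, if $W_1\cap W_2=\emptyset$, the weakly open sets $\{(S,T):\Pi_HS\ne\Pi_HT\}$ cover $W_1\times W_2$. They increase with $H$, so by compactness one of them covers it, and then $\rho_H>0$. This remark is not used below.

Section 2 proves the theorem for signal detection. Section 3 applies the same two lemmas to densities.

## 2. Proof of Theorem 1.1: signal in Gaussian white noise

The first lemma contains the whole proof of necessity. For a probability measure $Q$ on the sample space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_Q$ denote the inner product and norm of $L_2(Q)$.

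**Lemma 2.1.** *Let $\Theta$ be bounded. Suppose that the laws $P_S$, $S\in\Theta$, have densities $L_S\in L_2(Q)$ with respect to $Q$, and that*
$$\langle L_S,L_T\rangle=f\bigl((S,T)\bigr),\qquad S,T\in\Theta, \tag{2.1}$$
*for a continuous function $f:\mathbb R\to\mathbb R$. If a test $K$ has $\alpha(K)+\beta(K)<1$, then $\rho_H>0$ for a subspace $H$ spanned by finitely many elements of $\Theta$.*

*Proof.* Put $3\delta=1-\alpha(K)-\beta(K)>0$. By (2.1), $M=\sup_{S\in\Theta}\|L_S\|_Q$ is finite.

Let $K'$ be the orthogonal projection of $K$ on the closed linear span of $\{L_U:U\in\Theta\}$ in $L_2(Q)$. Then $E_SK=\langle K,L_S\rangle=\langle K',L_S\rangle$ for all $S\in\Theta$. Choose a finite sum $G=\sum_{j=1}^m c_jL_{U_j}$, with $U_j\in\Theta$, such that $\|K'-G\|_Q\le\delta/M$. Define
$$g(S)=\sum_{j=1}^m c_j\,f\bigl((U_j,S)\bigr),\qquad S\in L_2(\nu).$$
By (2.1) and the Cauchy–Schwarz inequality,
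$$|E_SK-g(S)|=|\langle K'-G,L_S\rangle|\le\delta,\qquad S\in\Theta. \tag{2.2}$$

Let $H$ be the span of $U_1,\dots,U_m$, so that $g(S)=g(\Pi_HS)$. For $S\in\Theta_1$ and $T\in\Theta_2$ we have $E_TK-E_SK\ge3\delta$, and therefore
$$g(\Pi_HT)-g(\Pi_HS)\ge\delta .$$
Since $f$ is uniformly continuous on $[-R^2,R^2]$, the function $g$ is uniformly continuous on the ball of radius $R$. Hence $\Pi_HS$ and $\Pi_HT$ cannot be arbitrarily close, that is, $\rho_H>0$. $\square$

Sufficiency comes from the usual minimum distance test.

**Lemma 2.2.** *Let $H$ be finite-dimensional with $\rho=\rho_H>0$. Let $Z$ be an $H$-valued statistic such that $P_S(\|Z-\Pi_HS\|\ge\rho/2)\le\gamma$ for all $S\in\Theta$. Then some test has $\alpha+\beta\le2\gamma$.*

*Proof.* Reject the hypothesis when $\operatorname{dist}(Z,\Pi_H\Theta_1)\ge\rho/2$. On the event $\|Z-\Pi_HS\|<\rho/2$, this distance is less than $\rho/2$ if $S\in\Theta_1$ and greater than $\rho/2$ if $S\in\Theta_2$. So the decision is correct on that event. $\square$

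*Proof of Theorem 1.1 for signal detection.* (i) Fix $\epsilon$, and let $Q=P_0$ be the law of pure noise. By the Cameron–Martin formula,
$$L_S=\frac{dP_S}{dQ}=\exp\Bigl\{\epsilon^{-2}\int_0^1S\,dY-\tfrac12\epsilon^{-2}\|S\|^2\Bigr\}.$$
Under $Q$, the integral $\int_0^1(S+T)\,dY$ is centred normal with variance $\epsilon^2\|S+T\|^2$. Thus
$$\langle L_S,L_T\rangle=\exp\Bigl\{\frac{\|S+T\|^2-\|S\|^2-\|T\|^2}{2\epsilon^2}\Bigr\}=\exp\{\epsilon^{-2}(S,T)\},$$
and Lemma 2.1 applies with $f(x)=e^{x/\epsilon^2}$.

(ii) Let $e_1,\dots,e_d$ be an orthonormal basis of $H$, and put $Z=\sum_{j=1}^d\bigl(\int_0^1e_j\,dY\bigr)e_j$. Then $E_S\|Z-\Pi_HS\|^2=d\epsilon^2$. By Chebyshev's inequality, Lemma 2.2 applies with $\gamma=4d\epsilon^2/\rho_H^2$. $\square$

## 3. Proof of Theorem 1.1: hypotheses about a density

Only the function $f$ and the statistic $Z$ change.

*Proof of Theorem 1.1 for densities.* (i) Fix $n$. Let $Q=\nu^{\otimes n}$, so that $L_S(x_1,\dots,x_n)=S(x_1)\cdots S(x_n)$. Fubini's theorem gives
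$$\langle L_S,L_T\rangle=(S,T)^n,$$
and Lemma 2.1 applies with $f(x)=x^n$.

(ii) Let $\rho=\rho_H$, and let $e_1,\dots,e_d$ be an orthonormal basis of $H$. The variables $e_j(X_1)$ may have infinite variance. We therefore choose bounded measurable functions $h_j$ with $\sum_j\|h_j-e_j\|^2\le(\rho/4R)^2$, and put
$$Z=\sum_{j=1}^d\Bigl(\frac1n\sum_{i=1}^nh_j(X_i)\Bigr)e_j,\qquad B=\sum_{j=1}^d\sup_\Omega h_j^2 .$$
For every $S\in\Theta$,
$$\|E_SZ-\Pi_HS\|^2=\sum_{j=1}^d(S,h_j-e_j)^2\le(\rho/4)^2,\qquad E_S\|Z-E_SZ\|^2\le B/n .$$
By Chebyshev's inequality,
$$P_S(\|Z-\Pi_HS\|\ge\rho/2)\le P_S(\|Z-E_SZ\|\ge\rho/4)\le\frac{16B}{n\rho^2},$$
and Lemma 2.2 applies. This finishes the proof of the theorem. $\square$

**Remark 3.1 (the dimension of $H$).** The standard greedy choice of $G$ makes Lemma 2.1 quantitative. Let $G_0=0$, and let $G_k$ be the projection of $K$ on the span of $L_{U_1},\dots,L_{U_k}$. As long as some $U\in\Theta$ has $|\langle K-G_k,L_U\rangle|>\delta$, take it as $U_{k+1}$. Then
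$$\delta<|\langle G_{k+1}-G_k,L_{U_{k+1}}\rangle|\le M\|G_{k+1}-G_k\|_Q .$$
The increments $G_{k+1}-G_k$ are orthogonal and $\|G_k\|_Q\le\|K\|_Q\le1$. So the process stops after $m\le M^2/\delta^2$ steps, and $G=G_m$ gives $|E_SK-g(S)|\le\delta$ on $\Theta$, as in (2.2). In part (i) one may therefore take
$$\dim H\le\frac{9M^2}{(1-\alpha(K)-\beta(K))^2},$$
where $M^2=e^{R^2/\epsilon^2}$ for signals and $M^2=R^{2n}$ for densities.
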